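# Recovering Factor-Based Latent Prices under Endogenous Microstructure Noise: Exact Minimax Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $p$ latent price paths can be recovered, uniformly over assets and interior time points, from noisy and asynchronous observations at most $1/n$ apart. As in Li, Linton and Zhang (2024), prices follow a factor model with time-varying loadings. Each asset's noise has size $n^{-\beta}$, $0\le\beta<1/2$, is geometrically mixing and sub-exponential, and may depend arbitrarily on the prices and on the other noises. For $\log p\le n^\kappa$ with $\kappa<(1-2\beta)/10$, the minimax rate is $n^{-(2\beta+1)/4}\sqrt{\log(pn)}$. We find its exact constant over classes with prescribed bounds on common and idiosyncratic volatility and weak idiosyncratic correlation. For polynomially growing $p$ there are three regimes, and filtering each asset separately is optimal exactly when the factor share of variance does not exceed an explicit threshold. For $\log p=O(\sqrt n)$ we determine the rate up to a factor $\log\log(pn)$. Uniform consistency is impossible when $\log p$ is of order $\sqrt n$, whatever the value of $\beta$.

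## 1 Introduction

A common way to handle microstructure noise is to estimate the efficient price first and then apply methods designed for noise-free data. Kanaya and Kristensen (2016) do this for one asset with a kernel version of pre-averaging (Jacod et al., 2009), and Bu et al. (2023) treat large synchronised panels. Li, Linton and Zhang (2024), henceforth LLZ, allow asynchronous trading, time-varying factor loadings, and shrinking, serially dependent noise whose relation to the prices is unspecified.

The theory of LLZ rests on their Proposition 3.1. With $n$ observations per asset and bandwidth $b$, it bounds the largest price error, with probability tending to one, by
$$c_\dagger\sqrt{\log(p\vee n)}\,\big[(n^{2\beta+1}b)^{-1/2}+(nb)^{-1}+b^{1/2}\big],\tag{1.1}$$
where $c_\dagger$ is an unspecified large constant. Their filter treats each asset separately. It is natural to ask whether (1.1) is optimal, whether the cross-section can help, and how large $p$ can be. We know of no lower bound for this problem. The bounds of Munk and Schmidt-Hieber (2010), Tao, Wang and Zhou (2013) and Bibinger et al. (2014) concern volatility under noise independent of prices.

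We obtain the optimal rate and the smallest possible constant. The best rate in (1.1) is optimal for $\beta\le1/6$ and can be improved by a power of $n$ for $\beta>1/6$. The constant depends on the factor share of variance $\varrho$ and on a number $\theta$ comparing the time and cross-sectional dimensions. For $0<\theta<1$ there are three regimes.

- If $\varrho\le\theta$, only total volatility matters.
- If $\theta<\varrho\le(1+\sqrt\theta)/2$, the factor structure lowers the constant, but separate filtering remains optimal.
- If $\varrho>(1+\sqrt\theta)/2$, a cross-sectional filter beats every separate one, even though the noise may be perfectly correlated across assets.

We also show that the limit of uniform consistency is $\log p\approx n^{1/2}$. Under the conditions of LLZ, (1.1) vanishes only if $\log p=o(n^{1/6})$.

Several ideas come from earlier work. Exact sup-norm constants and their link with optimal recovery are due to Korostelev (1993) and Donoho (1994). The duality that yields linear filters is classical (Micchelli and Rivlin, 1977). Moustakides and Kassam (1983) study mean-square filtering with uncertain signal-noise correlation. Our first transition has the mechanism of Derrida's (1985) two-level random energy model, and our lower bound uses the likelihood ratio analysis of a randomly placed signal (Ingster and Suslina, 2003). What is new is the recovery problem generated by the factor model, the coupling that realises its solution while keeping every asset's noise exactly Gaussian white noise, and the matching filter.

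Section 2 describes the model and estimators, Section 3 states the results, and Section 4 concludes. Proofs are in Appendices A and B. We write $\|\cdot\|$ for the Euclidean or $L^2(\mathbb R)$ norm and $\|\cdot\|_s$ for the spectral norm. The letters $c,C$ denote generic positive constants.

## 2 Model and methodology

### 2.1 Prices, noise and loss

On $[0,1]$, let
$$dX_t=\mu_t\,dt+\Lambda(t)\,dW_t^F+dU_t,\qquad dU_t=\sigma_t^U dW_t^U .$$
Here $(W^F,W^U)$ is a standard $(\mathcal F_t)$-Brownian motion, $W^F$ has fixed dimension $k\le p$, and the coefficients are progressively measurable. Let $\Lambda_i^\top$ be the $i$-th row of $\Lambda$, $\Sigma_U=\sigma^U(\sigma^U)^\top$ and $\Sigma_X=\Lambda\Lambda^\top+\Sigma_U$. We observe
$$Y_{ij}=X_{i,t^i_j}+n^{-\beta}\chi_{ij}\varepsilon_{ij},\qquad 1\le j\le n_i,\qquad 0=t_0^i<\dots<t^i_{n_i}=1,$$
with fixed $0\le\beta<1/2$.

Let $\mathcal T_N=N^{-1}\mathbb Z\cap[1/4,3/4]$ and $\mathcal T_\infty=[1/4,3/4]$. For $N\le\infty$, the loss is
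$$\mathcal L(\widehat X)=\max_{i\le p}\sup_{t\in\mathcal T_N}|\widehat X_{i,t}-X_{i,t}|.$$
An estimator is *separable* if each $\widehat X_i$ uses only the observations of asset $i$. Put
$$K=n^{\beta+1/2},\qquad M=N\wedge K,\qquad \ell=\log(pM),\qquad \psi_n=\sqrt{2\ell/K},\qquad \theta=\lim_{n\to\infty}\frac{\log M}{\ell}.$$

### 2.2 A variational problem

Let $a,u>0$ be the bounds on common and idiosyncratic volatility, and set $\sigma^2=a^2+u^2$ and $\varrho=a^2/\sigma^2$. For $x,y\in[\theta,1]$, let $V(x,y)$ be the supremum of $af(0)+ug(0)$ over $f,g\in H^1(\mathbb R)$ satisfying
$$\|f'\|^2\le\theta,\qquad \|f'\|^2+\|g'\|^2\le x,\qquad \|af\|^2\le y,\qquad\|af+ug\|^2\le1.\tag{2.1}$$
Define
$$V^*=\sup_{\theta\le x\le1}V(x,1+\theta-x),\qquad V^\circ=V(1,\theta).$$

The functions $f$ and $g$ describe a factor excursion and an idiosyncratic excursion on the time scale $1/K$. The first two constraints say that these occur somewhere in a group of $e^{(x-\theta)\ell}$ assets with equal loadings. The last two say that noise can conceal them, in the whole group and in the affected asset.

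For $A,B\ge0$, let
$$h_x(A,B)=\max_{\xi^2\le\theta,\ \xi^2+\zeta^2\le x}(A\xi+B\zeta)=\begin{cases}\sqrt{x(A^2+B^2)},& xA^2\le\theta(A^2+B^2),\\ A\sqrt\theta+B\sqrt{x-\theta},&\text{otherwise}.\end{cases}\tag{2.2}$$
Write $s_x=h_x(a,u)$ and $s=s_1$.

### 2.3 Estimation of the latent prices

A *kernel* is a bounded measurable function with compact support. Using the weights of Gasser and Müller (1979), define
$$(L\star Y_i)(t)=\sum_jY_{ij}\int_{t^i_{j-1}}^{t_j^i}K\,L(K(v-t))\,dv.$$
These weights sum exactly to $\int L$, which removes the term $(nb)^{-1}$ in (1.1). All estimates are computed on $\mathcal T=\mathcal T_{N\wedge\lceil K\ell\rceil}$ and extended to $\mathcal T_N$ by the nearest grid point.

Our separable estimator is $L\star Y_i$, where $L$ is the Laplace density $\frac s2e^{-s|t|}$, truncated to a long interval and renormalised.

The cross-sectional estimator is needed only for $0<\theta<1$. Let $G_L(t)=\int_t^\infty L$ for $t>0$ and $G_L(t)=-\int_{-\infty}^tL$ for $t<0$. For kernels with $\int L=1$ and $\int Q=0$, put
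$$\mathcal B_{x,y}(L,Q)=h_x\big(a\|G_L+G_Q\|,\,u\|G_L\|\big)+\|L\|+\sqrt y\,\|Q\|.$$

Let $\widetilde X_i=1_{[-1/2,1/2]}\star Y_i$, $\Delta=K^{-1/2}$ and $q_0=\lceil K^{1/4}\rceil$. Form the pilot matrix
$$\widehat\Sigma(t)=\frac1{q_0\Delta}\sum_{l=1}^{q_0}\big(\widetilde X_{t+l\Delta}-\widetilde X_{t+(l-1)\Delta}\big)\big(\widetilde X_{t+l\Delta}-\widetilde X_{t+(l-1)\Delta}\big)^\top .$$
We find similar assets by comparing its columns, in the spirit of Zhang, Levina and Zhu (2017). Suppressing $t$, set
$$\widehat d_{ij}=p^{-1/2}\|\widehat\Sigma_{\cdot i}-\widehat\Sigma_{\cdot j}\|,\qquad \widehat Z_i=\sum_je^{-\ell^2\widehat d_{ij}},\qquad \widehat w_{ij}=e^{-\ell^2\widehat d_{ij}}/\widehat Z_i .$$
Fix an integer $J$ and let $\iota=(1-\theta)/J$. The estimator is
$$\widehat X_{i,t}=(L_m\star Y_i)(t)+\sum_j\widehat w_{ij}(Q_m\star Y_j)(t),\qquad m=J\wedge\Big(1+\Big\lfloor\frac{\log\widehat Z_i}{\iota\ell}\Big\rfloor\Big).\tag{2.3}$$
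The $J$ pairs $(L_m,Q_m)$ do not depend on $n$ and are specified in Appendix A.3.

## 3 Main theoretical results

### 3.1 Regularity conditions

**Assumption 1.** Almost surely, for all $i,j,t$:

(i) $|\mu_{i,t}|\le C_0$, $\|\Lambda_i(t)\|\le a$ and $\Sigma_{U,ii}(t)\le u^2$. The functions $\Lambda_i$ and $\Sigma_{U,ij}$ are $\delta$-Hölder with constant $C_0$, where $\delta>0$.

(ii) $\lambda_{\min}(p^{-1}\Lambda(t)^\top\Lambda(t))\ge1/\log n$ and $\|\Sigma_U(t)\|_s\le\varpi_p$, where $u^2\le\varpi_p=e^{o(\ell)}$.

**Assumption 2.** The $\chi_{ij}$ are non-random with $|\chi_{ij}|\le1$. For each $i$, the sequence $(\varepsilon_{ij})_j$ is stationary and centred, with strong mixing coefficients $\alpha_i(m)\le\gamma_0^m$, where $0<\gamma_0<1$. Moreover,
$$\mathsf Ee^{c_\varepsilon|\varepsilon_{ij}|}\le C_\varepsilon,\qquad \mathsf{Var}\Big(\sum_jz_j\varepsilon_{ij}\Big)\le\sum_jz_j^2\quad\text{for all real }z_j.$$
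The constants $c_\varepsilon,C_\varepsilon>0$ admit the standard normal law.

**Assumption 3.** The observation times are non-random with $t_j^i-t_{j-1}^i\le1/n$, and $n^{\kappa_0}\le N\le\infty$ for some $\kappa_0>0$.

**Assumption 4.** The limit $\theta\in[0,1]$ exists, and $\log p\le n^\kappa$ for some $0<\kappa<(1-2\beta)/10$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and $\mathcal P^\circ$ its subclass with non-random, unknown loadings.

**Remark 3.1.** These are quantitative versions of the conditions of LLZ. The variance bound is a normalisation, because the autocovariances are summable. Assumption 2 restricts only each asset's own noise law. Assumption 1(ii) is used only to analyse (2.3). Its spectral bound follows from the sparsity condition of LLZ, after localisation, when their sparsity index is $e^{o(\ell)}$.

### 3.2 Asymptotic theorems

We call $V$ the *exact minimax constant* for a class of models and a family of estimators if, for every $\eta>0$,
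$$\lim_n\,\inf_{\widehat X}\sup_{\mathsf P}\mathsf P\big(\mathcal L(\widehat X)>(V+\eta)\psi_n\big)=0\tag{3.1}$$
and
$$\liminf_n\,\inf_{\widehat X}\sup_{\mathsf P}\mathsf P\big(\mathcal L(\widehat X)>(V-\eta)\psi_n\big)\ge\tfrac12.\tag{3.2}$$

**Proposition 3.1.** *Suppose that $\theta$ exists, and let $x\in[\theta,1]$, with $x=1$ if $\theta=0$. Consider the models in $\mathcal P$ with $t_j^i=j/n$, loadings constant in time, $\Sigma_U=u^2I_p$, and i.i.d. $\mathsf N(0,1)$ noise for each asset. Over these models, (3.2) holds with $V=V(x,1+\theta-x)$. If $x=1$, non-random loadings suffice. For separable estimators, (3.2) holds with $V=V(1,1)$ and non-random loadings.*

**Theorem 3.1.** *Under Assumption 4, the exact minimax constant for separable estimators, over $\mathcal P$ or $\mathcal P^\circ$, is $\sqrt s$, where*
$$s=\begin{cases}\sigma,&\varrho\le\theta,\\ a\sqrt\theta+u\sqrt{1-\theta},&\varrho>\theta.\end{cases}$$
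*The truncated Laplace filters attain (3.1).*

**Theorem 3.2.** *Under Assumption 4, the exact minimax constant for arbitrary estimators is $V^*$ over $\mathcal P$ and $V^\circ$ over $\mathcal P^\circ$. If $\theta\in\{0,1\}$ or*
$$\varrho\le\frac{1+\sqrt\theta}2,\tag{3.3}$$
*then $V^\circ=V^*=\sqrt s$. Otherwise $V^\circ\le V^*<\sqrt s$, and the filters (2.3) attain (3.1).*

**Remark 3.2.** (i) Optimising (1.1) gives the power $n^{-\min\{(2\beta+1)/4,\,1/3\}}$, which is optimal exactly for $\beta\le1/6$. The uniform price error enters the volatility bounds of LLZ multiplied by $\sqrt N$. No first-step estimator can reduce that error below order $\psi_n$.

(ii) The gain in the third regime can be large. By (B.4), $V^\circ\le\sqrt{a\theta}+\sqrt{2u}$, while $s\ge a\sqrt\theta$. Hence $\limsup_{u\to0}V^\circ/\sqrt s\le\theta^{1/4}$.

(iii) The application in LLZ has $p=353$ and about $n=2340$ observations per interval. With $\beta=0$ and $N\ge K$, this gives $\log M/\ell\approx0.40$ and a threshold of about $0.82$ in (3.3).

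The noise in Proposition 3.1 depends on the whole price path, as the assumptions permit. In the first regime it is enough to correlate the noise with the current return, as in Kalnina and Linton (2008), but with a rapidly varying coefficient.

**Theorem 3.3.** *Suppose that Assumption 4 holds and $\varrho\le\theta$. The exact minimax constant remains $\sqrt\sigma$ over the Gaussian models in $\mathcal P^\circ$ with $t^i_j=j/n$ and*
$$\varepsilon_{ij}=\rho_j\frac{\sqrt n\,(X_{i,j/n}-X_{i,(j-1)/n})}{\sigma}+\sqrt{1-\rho_j^2}\;\varepsilon^\circ_{ij}.$$
*Here the $\rho_j\in[-1,1]$ are non-random and may depend on $n$, and the $\varepsilon^\circ_{ij}$ are i.i.d. $\mathsf N(0,1)$, independent of $X$.*

**Remark 3.3.** For one asset with constant volatility and independent Gaussian noise, the Laplace filter has a Gaussian error with asymptotic variance $\sigma/(2K)$. A union bound gives the constant $\sqrt{\sigma/2}$. Endogeneity therefore costs at least a factor $\sqrt2$.

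The last result drops Assumption 4.

**Theorem 3.4.** *Suppose that $\log p=O(\sqrt n)$, and let $r_n=\sqrt{\ell/K}+\ell/\sqrt n$. There are $c,C>0$ such that*
$$\liminf_n\inf_{\widehat X}\sup_{\mathcal P^\circ}\mathsf P\big(\mathcal L(\widehat X)>cr_n\big)\ge\tfrac12,$$
*while a separable median-of-means estimator satisfies $\sup_{\mathcal P}\mathsf P(\mathcal L(\widehat X)>Cr_n\log\ell)\to0$. In particular, uniform consistency is possible if $\log p=o(\sqrt n/\log^2n)$ and impossible if $\log p\asymp\sqrt n$.*

**Remark 3.4.** With equal sample sizes, LLZ require $\log p=O(n^{\kappa_1})$ and $n^{1-4\kappa_1}b/\log p\to\infty$. Together with $b\log p\to0$, these conditions force $\log p=o(n^{1/6})$.

## 4 Conclusion

We have found the optimal rate and exact constant for the price recovery step of LLZ, and identified when separate filtering suffices. Our estimators use $a$, $u$, $\beta$ and $\theta$, and we do not address adaptation to them. In the third regime the constants are given by (2.1) rather than in closed form. We have not determined the constant for non-anticipating noise when $\varrho>\theta$, or whether the factor $\log\ell$ in Theorem 3.4 is needed. The lower bounds concern prices, not volatility matrices.

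## Appendix A: Proofs of the main theoretical results

Stochastic orders are uniform over the model class, and $o(\ell)$ terms are non-random. Assumption 3 gives $\ell\ge c\log n$, and $\theta>0$ gives $\ell=O(\log n)$. Also
$$\log|\mathcal T|=\log M+o(\ell),\qquad\log(p|\mathcal T|)=\ell+o(\ell).$$
By (B.2), upper bounds need only be proved on $\mathcal T$.

### A.1 Proof of Proposition 3.1

*Step 1: the prices.* Put $y=1+\theta-x$. By density and scaling, choose non-zero $C^1$ functions $f,g$, supported in some $[-R,R]$, which satisfy (2.1) strictly and have $af(0)+ug(0)>V(x,y)-\eta/2$. If $\theta=0$, take instead $f=0$, omit the two constraints on $f$ alone, and read $f/\|f'\|$ as zero.

Let $X_0=0$, $\mu=0$, $\chi_{ij}=1$ and $U_i=uW_i^U$. The first $p'=\lfloor p/k\rfloor$ assets load only on the first factor. The others are divided evenly among the remaining factors, with loading $a$ and independent Gaussian noise, and play no further role.

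Let $q=p'$ if $x=1$, and $q=\lceil e^{(x-\theta)\ell}\rceil$ otherwise. At time zero draw a uniform $q$-subset $\mathcal C$ of $\{1,\dots,p'\}$. The loading is $a$ on $\mathcal C$ and $a\sqrt\theta$ on its complement. Assumption 1 holds for large $n$, with $\lambda_{\min}$ bounded away from zero.

Choose $M'\asymp M$ times $\tau_b\in\mathcal T_N$ more than $3R/K$ apart. Define independent standard normal variables
$$\xi_b=\frac{\sqrt K}{\|f'\|}\int f'(K(v-\tau_b))\,dW^F_{1,v},\qquad \zeta_{ib}=\frac{\sqrt K}{\|g'\|}\int g'(K(v-\tau_b))\,dW^U_{i,v}.$$
If $f=0$, the $\xi_b$ are auxiliary independent normals. By Gaussian projection, $W_1^F$ is the sum of $\sum_b\xi_bK^{-1/2}f(K(\cdot-\tau_b))/\|f'\|$ and a process independent of these variables. The analogous decomposition holds for $W_i^U$.

*Step 2: a large excursion.* In block $b$, choose $i_b$ uniformly among those $i\in\mathcal C$ with $|\zeta_{ib}|-\sqrt{2\ell}\|g'\|\in[0,1]$, if any exist. Call $b$ eligible if $i_b$ exists, $|\xi_b|-\sqrt{2\ell}\|f'\|\in[0,1]$, and $\xi_b\zeta_{i_bb}>0$.

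Given $\mathcal C$, blocks are independent. The expected number of eligible blocks is at least
$$M'e^{-\|f'\|^2\ell+o(\ell)}\min\{1,\ qe^{-\|g'\|^2\ell+o(\ell)}\}\to\infty.\tag{A.1}$$
Here we used the first two strict constraints. When $f=0$, the first exponential is replaced by a positive constant. Thus the event $\mathcal H$ that some block is eligible has probability tending to one.

On $\mathcal H$, choose an eligible $b^*$ uniformly and put $i^*=i_{b^*}$. Write $(\xi_{b^*},\zeta_{i^*b^*})=S(\xi,\zeta)$ with $S=\pm1$ and $\xi,\zeta>0$. Reversing the signs of these two variables changes neither the candidates nor the eligible blocks. It is therefore a measure-preserving involution of $\mathcal H$, which we call the flip. It moves $X_{i^*,\tau_{b^*}}$ by
$$2\{af(0)+ug(0)+o(1)\}\psi_n.\tag{A.2}$$

*Step 3: concealing the excursion.* Give asset $i^*$ type 1, the rest of $\mathcal C$ type 2, and the other $i\le p'$ type 3. Set
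$$e_2=a\xi f/\|f'\|,\qquad e_1=e_2+u\zeta g/\|g'\|,\qquad e_3=\sqrt\theta\,e_2,$$
$$m_{lb}=\big(\sqrt{K/n}\;e_l(K(j/n-\tau_b))\big)_{j\le n}.$$
Let $\Phi=\mathsf N(0,I_n)$ and draw one independent vector $\varepsilon^\circ\sim\Phi$. Give each asset of type $l$ the provisional noise $\widetilde\varepsilon^{(l)}=\varepsilon^\circ-Sm_{lb^*}$, and write $\widetilde\varepsilon_i$ for the vector given to asset $i$.

Since $n^{-\beta}\sqrt{K/n}=K^{-1/2}$, the resulting observations are invariant under the flip. By (A.2), every estimator has loss above $(V(x,y)-\eta)\psi_n$ with probability at least $\mathsf P(\mathcal H)/2$ for large $n$.

*Step 4: making the noise exactly white.* Condition on $\mathcal H$ and $(S,\xi,\zeta)$. By exchangeability, $b^*$ is uniform. Independently of it, a given asset has type $l$ with probability $\pi_l$, where
$$\pi_1=1/p',\qquad\pi_2=(q-1)/p',\qquad\pi_3=1-q/p'.$$
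Riemann sums with mesh $K/n\to0$ show that $\|m_{lb}\|^2/(2\ell)$ tends uniformly to $\|af+ug\|^2$, $\|af\|^2$ and $\theta\|af\|^2$ for $l=1,2,3$. The corresponding $\pi_l/M'$ are at most $e^{-\ell+o(\ell)}$, $e^{-y\ell+o(\ell)}$ and $e^{-\theta\ell+o(\ell)}$. Hence, for some $c>0$ and every type with $e_l\ne0$,
$$\frac{\pi_l}{M'}\max_be^{\|m_{lb}\|^2/2}\le e^{-c\ell},\qquad\max_b\|m_{lb}\|^2\le2\ell.\tag{A.3}$$

The density of $\widetilde\varepsilon^{(l)}$ with respect to $\Phi$ is
$$\Gamma_l(z)=\frac1{M'}\sum_b\exp\{-S\langle m_{lb},z\rangle-\|m_{lb}\|^2/2\}.$$
If $e_l=0$, then $\Gamma_l=1$. Otherwise, since the $m_{lb}$ have disjoint supports, (A.3) gives
$$\pi_l\Gamma_l(\widetilde\varepsilon^{(l)})\le\pi_l\Gamma_l(\varepsilon^\circ)+e^{-c\ell+O_P(\sqrt\ell)}.$$
For independent centred variables and $1\le r\le2$, the inequality of von Bahr and Esseen (1965) states that $\mathsf E|\sum Z_b|^r\le2\sum\mathsf E|Z_b|^r$. With $r=1+\omega$ and $0<\omega<c\wedge1$, it yields
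$$\mathsf E\big|\pi_l\{\Gamma_l(\varepsilon^\circ)-1\}\big|^{1+\omega}\le4\Big[\frac{\pi_l}{M'}\max_be^{(1+\omega)\|m_{lb}\|^2/2}\Big]^\omega\to0.$$
For fixed $\eta'>0$, the event
$$\mathcal G=\mathcal H\cap\{\pi_l\Gamma_l(\widetilde\varepsilon^{(l)})\le\pi_l+\eta',\ l=1,2,3\}$$
therefore has probability tending to one. For every $i\le p'$ and Borel set $A$,
$$\mathsf P(\widetilde\varepsilon_i\in A,\ \mathcal G)\le\sum_l\mathsf E\Big[1_{\mathcal H}\int_A\pi_l\Gamma_l\,1\{\pi_l\Gamma_l\le\pi_l+\eta'\}\,d\Phi\Big]\le(1+3\eta')\Phi(A).$$

Intersect $\mathcal G$ with an independent event of probability $(1+3\eta')^{-1}$ to obtain $\mathcal G'$. Then $\Phi-\mathsf P(\widetilde\varepsilon_i\in\cdot\,,\mathcal G')$ is a non-negative measure of mass $1-\mathsf P(\mathcal G')$. Put $\varepsilon_i=\widetilde\varepsilon_i$ on $\mathcal G'$. Off $\mathcal G'$, draw $\varepsilon_i$ from this measure, normalised.

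Each $\varepsilon_i$ now has law exactly $\Phi$. The error probability in Step 3 has fallen by at most $3\eta'+o(1)$. Letting $\eta'\downarrow0$ proves (3.2).

For separable estimators, take $x=1$, choose $(f,g)$ nearly optimal for $V(1,1)$, and replace $m_{2b}$ by zero. The observations of asset $i^*$ remain invariant under the flip, which suffices for Step 3. Step 4 applies with $\Gamma_2=1$ and $\pi_3=0$. ∎

### A.2 Proof of Theorem 3.1

The lower bound follows from Proposition 3.1, since $V(1,1)=\sqrt s$ by Lemma B.3(i).

Let $\nu_{it}(L)$ be the noise part of $(L\star Y_i)(t)$. Lemma B.1 with $y>1$, Markov's inequality and a union bound give
$$\max_{i,\,t\in\mathcal T}|\nu_{it}(L)|\le\{\|L\|+o_P(1)\}\psi_n.\tag{A.4}$$
Combine this with (B.3) and Lemma B.2 for $x=1$. If $\int L=1$, the loss is at most $\{s\|G_L\|+\|L\|+o_P(1)\}\psi_n$. By (B.5), the constant approaches $\sqrt s$ for the truncated Laplace kernels. ∎

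### A.3 Proof of Theorem 3.2

Proposition 3.1 gives the lower bounds, and Lemma B.3(iii) gives the comparison with $\sqrt s$. By Theorem 3.1, it remains to prove the upper bounds for $0<\theta<1$.

Put $x_m=\theta+m\iota$ and $y_m=1-(m-1)\iota$. Let all kernels in (2.3) be supported in $[-R,R]$, with $Q_1=0$, and write $t^-=t-R/K$. Take the $\mathcal F_{t^-}$-measurable quantities $w_{ij},Z_i$ from Lemma B.4, and define
$$I_t^m=\{i:(m-1)\iota\ell-1\le\log Z_i\le m\iota\ell+1\},$$
omitting the upper limit when $m=J$. By that lemma, $|I_t^m|\le e^{(x_m-\theta)\ell+o(\ell)}$. With probability tending to one, every pair $(i,t)$ assigned index $m$ in (2.3) has $i\in I_t^m$.

As noted after Lemma B.1, $\max_{j,t}|(Q_m\star Y_j)(t)|=O_P(\psi_n)$. Replacing $\widehat w$ by $w$ therefore costs $o_P(\psi_n)$.

For $m\ge2$, $i\in I_t^m$ and $|v-t|\le R/K$, Lemma B.4 and Assumption 1 give the non-random bounds
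$$\Big\|\sum_jw_{ij}\Lambda_j(v)-\Lambda_i(v)\Big\|=o(1),\qquad w_i^\top\Sigma_U(v)w_i\le\varpi_p/Z_i=o(1).$$
By (B.1), the martingale part of $\sum_jw_{ij}(Q_m\star Y_j)(t)$ may thus be replaced by $\int G_{Q_m}(K(v-t))\Lambda_i(v)^\top dW_v^F$, at a uniform cost $o_P(\psi_n)$. By (B.3) and Lemma B.2, uniformly over pairs assigned index $m$,
$$|\widehat X_{i,t}-X_{i,t}|\le\big\{h_{x_m}(a\|G_{L_m}+G_{Q_m}\|,u\|G_{L_m}\|)+o_P(1)\big\}\psi_n+|\nu_{it}(L_m)|+\Big|\sum_jw_{ij}\nu_{jt}(Q_m)\Big|.\tag{A.5}$$

*The class $\mathcal P$.* Jensen's inequality and $w_{ij}\le1/Z_i$ give the pathwise bound
$$\max_{t,\ i\in I_t^m}\Big|\sum_jw_{ij}\nu_{jt}(Q_m)\Big|^r\le e^{1-(m-1)\iota\ell}\sum_{j,t}|\nu_{jt}(Q_m)|^r.$$
Apply Lemma B.1 with any $y>y_m$ and then Markov's inequality. The last term of (A.5) is at most $\{\sqrt{y_m}\|Q_m\|+o_P(1)\}\psi_n$. Together with (A.4),
$$\mathcal L(\widehat X)/\psi_n\le\max_m\mathcal B_{x_m,y_m}(L_m,Q_m)+o_P(1).$$
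By Lemma B.3, choose the kernels so that $\mathcal B_{x_m,y_m}(L_m,Q_m)\le V(x_m,y_m)+\iota$. This is possible with $Q_1=0$ because $y_1=1$. Since $y_m-\iota=1+\theta-x_m\ge\theta$, rescaling $(f,g)$ gives $V(x_m,y_m)\le\sqrt{1+\iota/\theta}\,V^*$. Taking $J$ large proves (3.1).

*The class $\mathcal P^\circ$.* Now the weights and the sets $I_t^m$ are non-random. By Lemma B.4(iv), at a cost $o_P(\psi_n)$ we need only consider $e^{\theta\ell+o(\ell)}$ pairs of a time and a weight vector. By Minkowski's inequality, each corresponding noise average satisfies the bound of Lemma B.1. The last term of (A.5) is therefore at most $\{\sqrt\theta\|Q_m\|+o_P(1)\}\psi_n$. For all $m\ge2$, use a pair with $\mathcal B_{1,\theta}(L_m,Q_m)\le V^\circ+\iota$.

For $m=1$ there are at most $e^{x_1\ell+o(\ell)}$ non-random pairs $(i,t)$. The constant in (A.5) is then at most $s_{x_1}\|G_{L_1}\|+\sqrt{x_1}\|L_1\|$. Since $s_{x_1}\le\sigma\sqrt{x_1}$, a truncated Laplace kernel with parameter $\sigma$ makes this at most $\sqrt{\sigma x_1}+\iota$.

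Finally, $(f,g)=\sigma^{-2}(a,u)\sqrt{\sigma\theta}\,e^{-\sigma|t|}$ is feasible for $V(1,\theta)$, so $\sqrt{\sigma\theta}\le V^\circ$. Taking $J$ large completes the proof. ∎

### A.4 Proof of Theorem 3.3

Only the lower bound is needed. Use the prices of A.1 with $x=1$, and let $z_{ij}=\sqrt n(X_{i,j/n}-X_{i,(j-1)/n})/\sigma$. Fix $R$, and put $\lambda=\sigma K/n\to0$ and $D=\lceil R/\lambda\rceil$. Choose $M'\asymp M$ target times $\tau_b$ more than $3D/n$ apart, and let $j_b=\lfloor n\tau_b\rfloor$. Define
$$g_{bj}=\sinh\{\lambda(D-|j-j_b|)_+\},\qquad\phi_{bj}=g_{bj}-g_{b,j-1}.$$
Set $\rho_j=-\lambda g_{bj}/\phi_{bj}$ where $g_{bj}\ne0$, and $\rho_j=0$ elsewhere. The mean value theorem gives $|\rho_j|\le e^\lambda\tanh(R+\lambda)<1$ for large $n$.

By construction, $\sigma n^{-1/2}g_{bj}+n^{-\beta}\rho_j\phi_{bj}=0$. Adding a multiple of $\phi_b$ to $z_i$ therefore leaves the observations unchanged. Let $z^*_{ib}=\langle z_i,\phi_b\rangle/\|\phi_b\|$. The vectors $z_{\cdot j}$ are i.i.d. centred Gaussian, so reversing all the coordinates $z_{ib}^*$ preserves the law of $z$, as well as the data.

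This reflection moves $X_{i,j_b/n}$ by $2c_n|z_{ib}^*|$, where
$$c_n^2=\frac{\sigma^2g_{b,j_b}^2}{n\|\phi_b\|^2}\sim\frac\sigma K\cdot\frac{\sinh^2R}{R+\sinh R\cosh R}.$$
For $i\le p'$ we have $z^*_{ib}=(a\xi_b+u\zeta_{ib})/\sigma$ with independent standard normals. Apply the calculation (A.1) with $(\|f'\|,\|g'\|)$ replaced by $(1-\eta')(a,u)/\sigma$, which is allowed because $\varrho\le\theta$. It gives $\max|z_{ib}^*|\ge(1-\eta')\sqrt{2\ell}$ with probability tending to one.

By (B.2), replacing $j_b/n$ by $\tau_b$ costs $o_P(\psi_n)$. Taking $R$ large and $\eta'$ small proves (3.2) with $V=\sqrt\sigma$. ∎

### A.5 Proof of Theorem 3.4

*Lower bound.* The construction in A.1 with $f=0$ and $x=1$ uses neither an upper bound on $p$ nor the existence of $\theta$. It gives the lower bound $c\sqrt{\ell/K}$. Passing to subsequences, it remains to treat $\ell\ge n/K$, in which case $\log p'\sim\ell$.

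Keep the same prices, fix $\tau\in\mathcal T_N$, and let $D=\lceil c_1\ell\rceil$. Define
$$g(t)=\sqrt{n/(2D)}\,(D/n-|t-\tau|)_+,\qquad\zeta_i=\int g'\,dW_i^U,\qquad m_j=n^\beta u\,g(j/n).$$
Let $i^*$ maximise $|\zeta_i|$ over $i\le p'$. With probability tending to one, $\sqrt\ell\le|\zeta_{i^*}|\le2\sqrt\ell$. Put
$$\xi_{i0}=-\zeta_i1\{i=i^*,\ |\zeta_i|\le2\sqrt\ell\}.$$
For $l\in\mathbb Z\setminus\{0\}$, let $\xi_{il}$ be independent copies of $\xi_{i0}$, independent of everything else. With independent standard normals $\varepsilon^\circ_{ij}$, set
$$\varepsilon_{ij}=\tfrac12\varepsilon_{ij}^\circ+\sum_l\xi_{il}m_{j-l}.$$

Each sequence is stationary and centred. We check the rest of Assumption 2.

- The sum has at most $2D$ terms. Each is bounded by $C\ell n^{\beta-1/2}=o(\ell)$ and is non-zero with probability at most $1/p'$. Its exponential moment is at most $(1+e^{o(\ell)}/p')^{2D}\to1$.
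- The variance bound holds because $\frac14+\mathsf E\xi_{i0}^2(\sum_jm_j)^2\to\frac14$.
- A past and a future share at most $2D$ of the $\xi_{il}$, and none at lags of at least $2D$. Setting the shared variables to zero makes them independent. Hence $\alpha_i(m)\le(6D/p')1\{m<2D\}\le\gamma_0^m$ if $c_1$ is small.

When $\sqrt\ell\le|\zeta_{i^*}|\le2\sqrt\ell$, reversing $\zeta_{i^*}$ preserves the data and moves $X_{i^*,\tau}$ by $2u|\zeta_{i^*}|g(\tau)\ge c\ell/\sqrt n$. This reversal preserves probability, which proves the lower bound.

*Upper bound.* For each asset, retain one observation from every interval $((l-1)/n,l/n]$. After each $t\in\mathcal T$, form $J=\lceil\ell\log^2\ell\rceil$ consecutive groups of $q=\lceil n/(K\ell)\rceil$ retained observations. Estimate $X_{i,t}$ by the median of the group means (Nemirovsky and Yudin, 1983).

By Chebyshev's inequality, a group's noise mean exceeds $2n^{-\beta}q^{-1/2}$ in absolute value with probability at most $1/4$. This threshold is at most $2\sqrt{\ell/K}$.

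We use Theorem 1 of Merlevède, Peligrad and Rio (2009). For a sum $S_J$ of $J\ge4$ centred variables bounded by one, with mixing coefficients at most $\gamma_0^m$, it gives
$$\mathsf P(|S_J|\ge z)\le2\exp\{-cz^2/(J+z\log J\log\log J)\},$$
where $c$ depends only on $\gamma_0$. Apply it to the centred exceedance indicators with $z=J/4$. Since $J/(\ell\log J\log\log J)\to\infty$, with probability tending to one fewer than half the groups exceed the threshold, for all $(i,t)$ simultaneously. By (B.2), the loss is then at most
$$C\sqrt{\ell/K}+C\sqrt{\ell Jq/n}\le Cr_n\log\ell.\qquad∎$$

## Appendix B: Technical lemmas and proofs

A continuous martingale $E$ starting from zero at time $t_0$, with quadratic variation bounded by a constant $v$, satisfies
$$\mathsf P(\sup|E|>z\mid\mathcal F_{t_0})\le2e^{-z^2/(2v)}.\tag{B.1}$$
Consequently, for each non-random $\Delta\in[n^{-2},1]$, with probability tending to one,
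$$\max_i\sup_{|t-v|\le\Delta}|X_{i,t}-X_{i,v}|\le C\sqrt{\Delta\ell}.\tag{B.2}$$
For a fixed kernel $L$, use (B.2) with $\Delta=1/n$ and integrate by parts. The drift contributes $O(1/K)$, and $K/n\to0$. Uniformly in $i$ and $t\in[1/8,7/8]$, we obtain
$$(L\star Y_i)(t)-X_{i,t}\int L=\int G_L(K(v-t))\{\Lambda_i(v)^\top dW_v^F+dU_{i,v}\}+\nu_{it}(L)+o_P(\psi_n).\tag{B.3}$$

**Lemma B.1.** *Under Assumptions 2–4, fix a non-zero kernel $L$ and $y>0$, and let $r=2\lceil y\ell\rceil$. Uniformly in $i$ and $t$,*
$$\mathsf E\left|\frac{\nu_{it}(L)}{\sqrt y\,\|L\|\psi_n}\right|^r\le e^{-y\ell+o(\ell)}.$$

Taking $y$ large and using (B.1), we see that the left side of (B.3) is $O_P(\psi_n)$ uniformly over any $e^{O(\ell)}$ non-random pairs $(i,t)$.

**Proof.** Write $\sqrt K\nu_{it}(L)/\|L\|=\sum_jz_j\varepsilon_{ij}$. The spacing bound and the Cauchy–Schwarz inequality give, for large $n$,
$$\sum z_j^2\le1,\qquad\sum|z_j|\le n,\qquad\max|z_j|\le C\sqrt{K/n}.$$
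It suffices to bound the $L^r$ norm of this sum by $(1+o(1))\sqrt{r/e}$.

Let $T=\lceil r\log^2n\rceil$ and $H=\lceil\log n\rceil$. Truncate each $\varepsilon_{ij}$ at $T$ and recentre. Each remainder has $L^r$ norm at most $Cr\exp\{-c_\varepsilon T/(2r)\}=o(n^{-2})$, so the remainders are negligible.

Cut the indices into segments of length $T$ and label the segments modulo $H$. Some label carries at most $1/H$ of $\sum z_j^2$. Call its segments small blocks, and call the runs between them large blocks.

Consider either family, with block sums $B_l$. Its blocks are at least $T$ apart, and $|B_l|\le D:=2HT^2\max|z_j|$. Also $\sum\mathsf{Var}(B_l)\le v$, where $v=2/H$ for small blocks and $v=1+1/H$ for large blocks.

Let $B_l^*$ be independent variables with the same marginal laws. Expand the $r$-th power and repeatedly use $|\mathsf{Cov}(A,B)|\le4\alpha\|A\|_\infty\|B\|_\infty$. For large $n$,
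$$\Big|\mathsf E\Big(\sum B_l\Big)^r-\mathsf E\Big(\sum B_l^*\Big)^r\Big|\le4r\gamma_0^T(2Tn)^r\le1.$$
Put $\lambda=\sqrt{r/v}$. Assumption 4 gives $\lambda D\le Cr^{5/2}(\log n)^6\sqrt{K/n}\to0$. Hence $\mathsf E\exp(\pm\lambda\sum B_l^*)\le\exp\{r(1+\lambda D)/2\}$. The inequality $|z|^r\le(r/(e\lambda))^r(e^{\lambda z}+e^{-\lambda z})$ now gives
$$\Big\|\sum B_l\Big\|_{L^r}\le1+2^{1/r}e^{\lambda D/2}\sqrt{rv/e}.$$
Adding the bounds for the two families proves the claim. ∎

**Lemma B.2.** *Suppose that Assumptions 1, 3 and 4 hold, and let $x\in[\theta,1]$. Let $G,\widetilde G$ be fixed kernels supported in $[-R,R]$. For $t\in\mathcal T$, let $I_t$ be an $\mathcal F_{t-R/K}$-measurable set of at most $e^{(x-\theta)\ell+o(\ell)}$ assets. Put*
$$E^F_{it}=\int\widetilde G(K(v-t))\Lambda_i(v)^\top dW_v^F,\qquad E^U_{it}=\int G(K(v-t))\,dU_{i,v}.$$
*Then*
$$\max_{t\in\mathcal T,\,i\in I_t}|E_{it}^F+E_{it}^U|\le\{h_x(a\|\widetilde G\|,u\|G\|)+o_P(1)\}\psi_n.$$

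**Proof.** Write $A=a\|\widetilde G\|$ and $B=u\|G\|$. Freezing $\Lambda_i$ at $t-R/K$ changes $E^F_{it}$ by a martingale with quadratic variation $O(K^{-1-2\delta})$. By (B.1), this change is uniformly $o_P(\psi_n)$. The frozen term is bounded by $a$ times the norm of an $\mathsf N(0,\|\widetilde G\|^2I_k/K)$ vector that does not depend on $i$. A union bound over times alone gives
$$\max_{i,t}|E^F_{it}|\le\{A\sqrt\theta+o_P(1)\}\psi_n.$$

For $\omega\in[0,1]$, the martingale $\omega E^F_{it}+E_{it}^U$ has quadratic variation at most $(\omega^2A^2+B^2)/K$. Apply (B.1) conditionally and sum over $t$ and $i\in I_t$. The constant for $E^F+E^U$ is therefore at most
$$(1-\omega)A\sqrt\theta+\sqrt{x(\omega^2A^2+B^2)}.$$
Take $\omega=1$ in the first case of (2.2), and $\omega A=B\sqrt{\theta/(x-\theta)}$ in the second. ∎

**Lemma B.3.** *Let $x,y\in[\theta,1]$ with $x>0$.*

*(i) $V(x,y)\le V(x,1)=\sqrt{s_x}$, and $\inf_L\mathcal B_{x,1}(L,0)\le\sqrt{s_x}$.*

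*(ii) $\inf_{L,Q}\mathcal B_{x,y}(L,Q)\le V(x,y)$.*

*(iii) If $\theta\in\{0,1\}$ or (3.3) holds, then $V^\circ=V^*=\sqrt s$. Otherwise $V^*<\sqrt s$.*

**Proof.** (i) For $e\in H^1(\mathbb R)$ we have the inequality of Sz.-Nagy (1941),
$$e(0)^2=\int_{-\infty}^0ee'-\int_0^\infty ee'\le\|e\|\,\|e'\|.\tag{B.4}$$
For $e=af+ug$, (2.1) gives $\|e\|\le1$ and $\|e'\|\le a\|f'\|+u\|g'\|\le s_x$.

Conversely, let $(\xi,\zeta)$ be the unique maximiser defining $s_x$. Take $e(t)=\sqrt{s_x}\exp(-s_x|t|)$ and $(f,g)=(\xi,\zeta)e/s_x$. This pair has value $\sqrt{s_x}$ and is feasible whenever $a\xi/s_x\le\sqrt y$, in particular for $y=1$.

The Laplace density $L$ with parameter $\lambda$ satisfies
$$\|L\|=\sqrt\lambda/2,\qquad\|G_L\|=1/(2\sqrt\lambda),\tag{B.5}$$
and truncation changes these norms arbitrarily little. Taking $\lambda=s_x$ proves the last assertion.

(ii) Let $\mathcal D\subset L^2(\mathbb R)^4$ consist of the quadruples $(\phi,\gamma,e,\bar e)$ with
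$$\|\phi\|^2\le\theta,\qquad\|\phi\|^2+\|\gamma\|^2\le x,\qquad\|e\|\le1,\qquad\|\bar e\|^2\le y.$$
Put $f_0(t)=\int_0^t\phi$ and $g_0(t)=\int_0^t\gamma$. Since $\langle G_L,\phi\rangle=\langle L,f_0\rangle$,
$$\mathcal B_{x,y}(L,Q)=\max_{\mathcal D}\big\{\langle L,af_0+ug_0-e\rangle+\langle Q,af_0-\bar e\rangle\big\}.$$
The minimax theorem of Fan (1953) permits interchanging the infimum over a convex set and the maximum over a compact convex set when the function is affine in each argument and continuous in the compact one. It applies here with the weak topology on $\mathcal D$.

The infimum over $\int L=1$ and $\int Q=0$ is $-\infty$ unless both $af_0+ug_0-e$ and $af_0-\bar e$ are almost everywhere constant. In that case $(f,g)=(\bar e/a,(e-\bar e)/u)$ belongs to $H^1\times H^1$ and satisfies (2.1). The infimum then equals $-e(0)$, which is at most $V(x,y)$ by symmetry.

(iii) Always $V^\circ\le V^*\le\sqrt s$. Let $(\xi,\zeta)$ be the maximiser for $x=1$. By (i), $a\xi/s\le\sqrt\theta$ implies $V^\circ=\sqrt s$.

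Conversely, suppose that $V^*=\sqrt s$. The supremum is attained, by compactness in $x$ and weak compactness in $H^1\times H^1$. Since $s_x$ is strictly increasing, the maximiser has $x=1$, and all inequalities in (i) are equalities. Thus $\|e\|=1$, $(\|f'\|,\|g'\|)=(\xi,\zeta)$, and $f',g'$ are non-negatively proportional. It follows that $af=(a\xi/s)e$, so $a\xi/s\le\sqrt\theta$.

This condition holds for $\theta\in\{0,1\}$. If $\varrho\le\theta$, it reads $\varrho\le\sqrt\theta$, and both it and (3.3) hold. If $0<\theta<\varrho$, it reads $a\le a\sqrt\theta+u\sqrt{1-\theta}$, which is equivalent to (3.3). ∎

**Lemma B.4.** *Suppose that Assumptions 1–4 hold with $0<\theta<1$. Evaluate the loadings at $t^-=t-R/K$, and put*
$$d_{ij}=p^{-1/2}\|\Lambda(\Lambda_i-\Lambda_j)\|,\qquad Z_i=\sum_je^{-\ell^2d_{ij}},\qquad w_{ij}=e^{-\ell^2d_{ij}}/Z_i.$$
*Uniformly over $i$, $j$ and $t\in\mathcal T$:*

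*(i) $\widehat w_{ij}/w_{ij}$ and $\widehat Z_i/Z_i$ are $1+o_P(1)$.*

*(ii) $\sum_jw_{ij}\|\Lambda_j-\Lambda_i\|=o(1)$.*

*(iii) $\#\{i:Z_i\le z\}\le C\ell^{2k}z$ for every $z>0$.*

*(iv) For each $t$, all the vectors $w_i$ lie within total variation distance $o(1)$ of a set of at most $C\ell^{3k}$ of them.*

**Proof.** Here $\ell\asymp\log n$, and $p$ lies between two positive powers of $n$.

By (B.2) and the observation after Lemma B.1, replacing $\widetilde X$ in $\widehat\Sigma$ by the martingale part of $X$ changes its entries by $O_P(\ell K^{-1/4})$ uniformly. After this replacement, each entry minus the time average of $\Sigma_{X,ij}$ is an average of $q_0$ martingale differences with bounded moments of every order. By Burkholder's inequality, its $L^r$ norm is $O(q_0^{-1/2})$ for each fixed $r$.

There are polynomially many triples $(i,j,t)$, so the maximum is $O_P(q_0^{-1/3})$. The time average differs from $\Sigma_{X,ij}(t^-)$ by $O(K^{-\delta/4})$. Therefore, for some $c,c'>0$,
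$$\max_{i,j,t}|\widehat d_{ij}-d_{ij}|\le O_P(n^{-c})+2\varpi_p/\sqrt p=O_P(n^{-c'}).$$
This proves (i).

Assumption 1 gives
$$(\log n)^{-1/2}\|\Lambda_i-\Lambda_j\|\le d_{ij}\le a\|\Lambda_i-\Lambda_j\|.$$
Since $Z_i\ge1$, the indices with $d_{ij}>2/\ell$ carry weight at most $pe^{-2\ell}\le e^{-\ell}$. The sum in (ii) is thus at most $2\sqrt{\log n}/\ell+2ae^{-\ell}\to0$.

For (iii), partition the ball of radius $a$ in $\mathbb R^k$ into at most $C\ell^{2k}$ cells of diameter at most $1/(a\ell^2)$. A cell containing an asset with $Z_i\le z$ contains at most $ez$ assets.

For (iv), use cells of diameter at most $\ell^{-3}$. If $i$ and $i'$ share a cell, then $w_{ij}/w_{i'j}=1+O(1/\ell)$ for all $j$. ∎

## References

Bibinger, M., Hautsch, N., Malec, P. and Reiss, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Annals of Statistics* 42.

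Bu, R., Li, D., Linton, O. and Wang, H. (2023). Nonparametric estimation of large spot volatility matrices for high-frequency financial data. Working paper.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres* 46.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Gasser, T. and Müller, H.-G. (1979). Kernel estimation of regression functions. In *Smoothing Techniques for Curve Estimation*. Springer.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119.

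Kalnina, I. and Linton, O. (2008). Estimating quadratic variation consistently in the presence of endogenous and diurnal measurement error. *Journal of Econometrics* 147.

Kanaya, S. and Kristensen, D. (2016). Estimation of stochastic volatility models by nonparametric filtering. *Econometric Theory* 32.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and its Applications* 38.

Li, D., Linton, O. and Zhang, H. (2024). Estimating factor-based spot volatility matrices with noisy and asynchronous high-frequency data. arXiv:2403.06246.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*. IMS.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

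Moustakides, G. and Kassam, S. A. (1983). Robust Wiener filters for random signals in correlated noise. *IEEE Transactions on Information Theory* 29.

Munk, A. and Schmidt-Hieber, J. (2010). Lower bounds for volatility estimation in microstructure noise models. *IMS Collections* 6.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Scientiarum Mathematicarum* 10.

Tao, M., Wang, Y. and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional Itô processes with measurement errors. *Annals of Statistics* 41.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.
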